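\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,booktabs,enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sS}{\mathsf{S}}
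\newcommand{\bh}{\mathbf{h}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ud}{\underline{d}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Range}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Id}{\mathsf{Id}}

\title[The barcode of the linear network]{The barcode of the linear neural network: global topology of the loss landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The critical points of linear neural networks are well understood, but what is known about the topology of their sublevel sets hardly goes beyond connectedness. This article determines how the homology modulo~$2$ of these sets depends on the depth and the widths. For an arbitrary continuous loss, it splits into pieces that depend only on the loss and the smallest width, with explicit multiplicities that depend only on the architecture. For the quadratic loss and arbitrary data, every sublevel set is homotopy equivalent to the complement of an explicit algebraic set. When the network can reach the least squares fit, the whole persistence barcode is obtained in closed form. With $p$ layers and a fit of rank $n$, it has exactly $((2^p-1)^n-1)/2$ finite bars, and the length of each is half an eigenvalue of the Gram matrix of the fit. Widening the network removes none of them and only raises their dimensions.
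\end{abstract}

\maketitle

\section*{Introduction}

Linear networks are the standard testing ground for the geometry of deep learning, and their local theory is close to complete. Baldi \& Hornik~\cite{BH} computed the critical values of the quadratic loss with one hidden layer. Local minima are global at every depth~\cite{Kawaguchi,Lu}, also for other convex losses when there is no bottleneck~\cite{Laurent}, and the saddle points have been classified at second order~\cite{Achour}. Lejay, Lenotre \& Toubra~\cite{LLT} observe that these results leave the large-scale organization of the landscape undescribed. They introduce the critical thalweg, a set of end-to-end matrices parametrized by orthogonal projectors, and use it to join critical points by descending paths.

The large-scale organization of a function is recorded by its sublevel sets. As the level rises, components merge, loops are filled in, and so are cavities of every dimension. The \emph{barcode} lists the levels at which each of these features appears and disappears. Earlier exact results concern dimension zero: sublevel sets are connected for wide enough networks~\cite{Freeman,Nguyen}, linear networks have no spurious valleys~\cite{Venturi}, and the components of their sets of minimizers have been counted~\cite{Trager}. In higher dimension, the closest works are those of Kunin \textit{et al.}~\cite{Kunin}, who relate linear autoencoders to Morse theory on a Grassmannian, and of Pepin Lehalleur \& Rim\'anyi~\cite{LR}, who compute the codimension and the number of top-dimensional components of the fibers of the product map. Barcodes of losses have also been estimated numerically~\cite{Barannikov}, and Betti numbers bounded from above~\cite{Bucarelli}. Classical Morse theory gives no direct access to them. The loss is not proper, its critical set is singular, and from three layers on its Hessian can vanish at a saddle point.

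This article proves three theorems. Theorem~\ref{thm:split} holds for every architecture and every continuous loss of the end-to-end matrix. It separates the role of the loss from that of the architecture, in all dimensions at once. In particular, a network without bottleneck has the same bars as the network with one hidden layer: depth only duplicates them, and width only moves them to higher dimensions. Theorem~\ref{thm:rank} concerns the quadratic loss, with no assumption on the data or the widths. It replaces the loss by a step function, defined by ranks of submatrices, without changing the homotopy type of any sublevel set. Theorem~\ref{thm:barcode} gives the complete barcode of the quadratic loss at every depth, provided that the network can reach the least squares fit. Two consequences are the exact order of connectivity of each sublevel set, and an exponential lower bound on the number of critical points of regularized or mildly nonlinear networks.

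Several tools are borrowed. The retraction onto balanced weights comes from invariant theory~\cite{Neeman}, whose use for linear networks is developed in~\cite{LM}. The filtration of Stiefel manifolds by fixed subspaces is due to Frankel and Miller~\cite{Frankel,Miller}. Lemma~\ref{lem:span} is a real analogue of a result of Rhoades~\cite{Rhoades}. The first step of Theorem~\ref{thm:rank} is the minimization that defines the thalweg in~\cite{LLT}, and the second uses a classical flow on Grassmannians~\cite{HM}. Lower bounds come from comparing the network with its diagonal version~\cite{Saxe} through Smith's inequality.

Two questions are not settled here. When a hidden layer is too narrow to reach the least squares fit, Theorems~\ref{thm:split} and~\ref{thm:rank} and the connectivity formula still apply, but no closed formula for the whole barcode is obtained. Integral homology is not computed.

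\textbf{Outline.} Section~\ref{sec:intro} treats a scalar example and fixes the notation. Section~\ref{sec:split} proves the splitting for a general loss. Section~\ref{sec:rank} describes the sublevel sets of the quadratic loss by rank conditions and solves the case of one hidden layer. Section~\ref{sec:shape} deduces the barcode at every depth and its consequences.

\section{Introducing the Barcode}
\label{sec:intro}

\subsection{A Scalar Example}

Consider a network with $p$ layers, one input, one output, and hidden widths $d_1,\dotsc,d_{p-1}$, with the loss $\frac12(1-V_1\dotsb V_p)^2$. For $c>\frac12$, the set where the loss is below $c$ is star-shaped around the origin. For $0<c\le\frac12$, the product is positive on this set, so none of the vectors $V_{i+1}\dotsb V_p\in\RR^{d_i}$ vanishes. Once these vectors and the product are given, the weights range over an affine space of fixed dimension. The sublevel set therefore has the homotopy type of
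\[
S^{d_1-1}\times\dotsb\times S^{d_{p-1}-1}.
\]
Of its $2^{p-1}$ homology classes, one persists at all levels and the others disappear at $\frac12$. The loss fixes the level of these events, the depth fixes their number, and the widths fix their dimensions. This division of roles turns out to be general.

\subsection{Definitions and Conventions}

Let $\cM(r,s)$ be the space of real $r\times s$ matrices. A network with $p\ge2$ layers has weights $V_i\in\cM(d_{i-1},d_i)$ and a loss
\[
\fG(V_1,\dotsc,V_p):=\fF(V_1\dotsb V_p),
\]
where $\fF\colon\cM(d_0,d_p)\to\RR$ is continuous. The smallest of $d_0,\dotsc,d_p$ is written $\ud$, and $[j]:=\{1,\dotsc,j\}$. All homology and cohomology groups have coefficients in $\FF$.

\begin{definition}[Barcode]
A \emph{barcode} of a function $g$ is a finite family of intervals $(a,b]$ or $(a,\infty)$, called bars, each carrying a degree, with the following property. For all $c\le c'$, the rank of $H_i(\{g<c\})\to H_i(\{g<c'\})$ is the number of bars of degree $i$ that contain both $c$ and $c'$. An interval has \emph{multiplicity} $\sum_i a_it^i$ if it occurs $a_i$ times in degree $i$.
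\end{definition}

The ranks determine the barcode, and cohomology gives the same ranks. The definition applies to any family of graded vector spaces with transition maps, and a direct summand of a family that has a barcode also has one~\cite{ZC}.

The Grassmannian of $k$-planes in a Euclidean space $W$ of dimension $r$ is $\Gr_k(W)$. Its Poincar\'e polynomial is the Gaussian binomial coefficient $\binom rk_t$. The Stiefel manifold of isometric embeddings of $W$ into $\RR^h$ is $\St(W,\RR^h)$. For $\bh=(h_1,\dotsc,h_q)$ with $h_i\ge r$, the product of the $\St(W,\RR^{h_i})$ has Poincar\'e polynomial
\[
\sS_r(\bh):=\prod_{i=1}^q\prod_{a=1}^r(1+t^{h_i-a}).
\]
The multiplicities $\sN_k(\bh)$ are defined by either of the equivalent relations
\begin{equation}\label{eq:N}
\sS_r=\sum_{k=0}^r\binom rk_{1/t}\sN_k,
\qquad
\sN_k=\sum_{r=0}^k(-1)^{k-r}t^{-\binom{k-r}2}\binom kr_{1/t}\sS_r.
\end{equation}
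At $t=1$, $\sN_k$ equals $(2^q-1)^k$. For $q=1$, the Gaussian binomial theorem gives $\sN_k(h)=t^{kh-\binom{k+1}2}$.

For a locally compact semialgebraic set $D$, let $b(D)$ be the total dimension of its compactly supported cohomology $H_c^*(D)$. For a manifold, this is the sum of the Betti numbers. Four standard facts are used.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item If $D'$ is closed in $D$, then $b(D)\le b(D')+b(D\setminus D')$. Equality holds if and only if $0\to H_c^*(D\setminus D')\to H_c^*(D)\to H_c^*(D')\to0$ is exact. In particular, by the Schubert decomposition, a bundle over $\Gr_s(\RR^k)$ with fiber $D$ has $b\le\binom ks\,b(D)$.
\item For open semialgebraic sets $U\subset U'\subset\RR^N$, there is a natural duality $H_i(U',U)\cong H_c^{N-i}(U'\setminus U)$.
\item (Smith's inequality~\cite[Chap.~III]{Borel}.) If $\Gamma=\{\pm1\}^n$ acts linearly and preserves $D$, then its fixed set satisfies $b(D^\Gamma)\le b(D)$.
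\item Let $U\subset U'$, and let $(\varphi_\tau)_{\tau\ge0}$ be a continuous family of self-maps of the pair $(U',U)$ that starts at the identity. If every compact subset of $U'$ is sent into $U$ by some $\varphi_\tau$, then the inclusion is a weak homotopy equivalence. For manifolds and polyhedra, it is then a homotopy equivalence.
\end{enumerate}

\section{Reduction to the Narrowest Layer}
\label{sec:split}

The product map is not a fibration, since its fibers change with the rank. This section first replaces it by a proper map whose fibers are products of Stiefel manifolds. It then builds cohomology classes that describe the fibers of all ranks simultaneously.

\subsection{From Layers to Frames}

Fix an index $i_0$ with $d_{i_0}=\ud$, taking $i_0=p$ if possible, and otherwise $i_0=0$ if possible. The network has a \emph{bottleneck} when neither choice is available. Let $\bh=(h_1,\dotsc,h_q)$ list the widths of the hidden layers other than $i_0$. Thus $h_i\ge\ud$, with $q=p-1$ without a bottleneck and $q=p-2$ with one.

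Let $\cA$ be the set of tuples $(T,A_0,\dotsc,A_p)$, where $T$ is a positive semidefinite $\ud\times\ud$ matrix and
\[
A_i\in\cM(d_i,\ud),\qquad A_i^\top A_i=T,\qquad A_{i_0}=T^{1/2}.
\]
The \emph{core} $\cC$ is the image of $\cA$ under the proper map $\pi$ that retains only $(T,A_0,A_p)$. Set
\[
\cC_c:=\{(T,A_0,A_p)\in\cC\mid\fF(A_0A_p^\top)<c\}.
\]
These sets depend only on $\fF$ and $\ud$. Without a bottleneck, the polar decomposition identifies $\cC$ with $\cM(d_0,d_p)$ and $\cC_c$ with $\{\fF<c\}$.

Each $A_i$ equals $\phi_iT^{1/2}$ for a unique map $\phi_i$ that is isometric on $W=\Range T$ and zero on $W^\perp$. The fiber of $\pi$ is therefore
\[
F(W):=\prod_{i=1}^q\St(W,\RR^{h_i}).
\]

\begin{lemma}\label{lem:balanced}
There are homotopy equivalences $\pi^{-1}(\cC_c)\to\{\fG<c\}$ that commute with the inclusions as $c$ varies.
\end{lemma}

\begin{proof}
Put $B_i=V_i^\top V_i-V_{i+1}V_{i+1}^\top$ for $0<i<p$, $B_0=B_p=0$, and $\fm=\sum_i\|B_i\|_F^2$. The negative gradient flow of $\fm$ is $\dot V_i=4(B_{i-1}V_i-V_iB_i)$, which leaves $V_1\dotsb V_p$ unchanged. As $\fm$ is homogeneous of degree $4$, its only critical value is $0$, and $\sum_i\|V_i\|_F^2$ has derivative $-8\fm$. Every closed ball centered at the origin is thus forward invariant, and $\fm=O(1/\tau)$ uniformly on it at time $\tau$.

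On such a ball, \L{}ojasiewicz's inequality gives $\|\nabla\fm\|\ge\gamma\fm^\theta$ with $\gamma>0$ and $0<\theta<1$. The remaining length of a trajectory is then at most $\fm^{1-\theta}/(\gamma(1-\theta))$. The flow therefore converges locally uniformly, and it retracts each sublevel set of $\fG$ onto its intersection with $\{\fm=0\}$.

It remains to identify $\{\fm=0\}$ with $\cA$. To a point of $\cA$, associate $V_i=\phi_{i-1}T^{1/p}\phi_i^\top$. This matrix is obtained from $A_{i-1}A_i^\top$ by taking $p$-th roots of the singular values, so the map is continuous. It is proper, and it gives $\fm=0$ and $V_1\dotsb V_p=A_0A_p^\top$. Conversely, if $\fm=0$, then $T^{2/p}$ must be $V_{i_0}^\top V_{i_0}$, or $V_1V_1^\top$ when $i_0=0$. Polar decompositions then yield unique maps $\phi_i$, one after another, starting from layer $i_0$. The map is a proper continuous bijection, hence a homeomorphism.
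\end{proof}

\subsection{Cohomology of the Fibers}

Regard $\RR^{\ud}$ as a subspace of every $\RR^{h_i}$. Let $\cF_k$ be the closed manifold of pairs $(E,\psi)$ with $E\in\Gr_k(\RR^{\ud})$ and $\psi\in F(E)$. For a subspace $W\subset\RR^{\ud}$, restriction of isometries defines
\[
\rho\colon\Gr_k(W)\times F(W)\to\cF_k,\qquad(E,\phi)\mapsto(E,\phi|_E).
\]
Proposition~\ref{prop:free} shows that one family of classes on the $\cF_k$ freely generates the cohomology of every $F(W)$. It relies on a criterion for assembling a basis from strata, and on the spaces
\[
G_\bj(W):=\prod_{i=1}^q\Gr_{j_i}(W),\qquad
G^\circ_\bj(W):=\{(E_i)\in G_\bj(W)\mid E_1+\dotsb+E_q=W\},
\]
where $\bj=(j_1,\dotsc,j_q)$. The Gysin map of a map $f$ between closed manifolds is written $f_!$, and pullbacks under evident projections are omitted from the notation.

\begin{lemma}\label{lem:strata}
Let a closed manifold $\cY$ be filtered by compact semialgebraic sets $\emptyset=\cY_{-1}\subset\cY_0\subset\dotsb\subset\cY_a=\cY$. For each $k$, let $f_k\colon J_k\to\cY_k$ be a continuous map from a closed manifold that restricts to a homeomorphism from $J_k^\circ:=f_k^{-1}(\cY_k\setminus\cY_{k-1})$ onto $\cY_k\setminus\cY_{k-1}$. Let $\Lambda_k\subset H^*(J_k)$ be a subspace that restricts bijectively to $H^*(J_k^\circ)$. Then the Gysin maps give an isomorphism $\bigoplus_k\Lambda_k\to H^*(\cY)$.
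\end{lemma}

\begin{proof}
The group $H_*(\cY_k,\cY_{k-1})$ is the Borel--Moore homology of the manifold $J_k^\circ$. Under Poincar\'e duality, the composite
\[
\Lambda_k\to H_*(J_k)\to H_*(\cY_k)\to H_*(\cY_k,\cY_{k-1})
\]
is the restriction to $J_k^\circ$, so it is bijective. The exact sequence of the pair thus gives $H_*(\cY_k)\cong H_*(\cY_{k-1})\oplus\Lambda_k$, and induction on $k$ concludes.
\end{proof}

\begin{lemma}\label{lem:span}
The space $H^*(G^\circ_\bj(\RR^k))$ has a basis $\mathcal U_{\bj,k}$ made of monomials in the Stiefel--Whitney classes of the tautological bundles $E_1,\dotsc,E_q$.
\end{lemma}

\begin{proof}
Let $\nu(\bj,k)$ count the tuples of subsets of $[k]$ with sizes $j_1,\dotsc,j_q$ and with union $[k]$. The first step is the bound $b(G_\bj^\circ(\RR^k))\le\nu(\bj,k)$, which is trivial for $q=0$. For $q\ge1$, put $\bj'=(j_1,\dotsc,j_{q-1})$ and stratify by the dimension $s$ of $E'=E_1+\dotsb+E_{q-1}$. The stratum is a bundle over $\Gr_s(\RR^k)$ with fiber
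\[
G^\circ_{\bj'}(E')\times\{E_q\mid E_q+E'=\RR^k\}.
\]
The map $E_q\mapsto E_q\cap E'$ makes the second factor an affine bundle over $\Gr_{j_q-k+s}(E')$. By (T1) and induction,
\[
b(G_\bj^\circ(\RR^k))\le\sum_s\binom ks\nu(\bj',s)\binom s{j_q-k+s}=\nu(\bj,k).
\]
Stratifying now $G_\bj(\RR^k)$ by the dimension of $E_1+\dotsb+E_q$ gives
\[
\prod_i\binom k{j_i}=b(G_\bj(\RR^k))\le\sum_s\binom ks b(G_\bj^\circ(\RR^s))\le\sum_s\binom ks\nu(\bj,s)=\prod_i\binom k{j_i}.
\]
Equality holds throughout, so $H_c^*(G_\bj^\circ(\RR^k))\to H^*(G_\bj(\RR^k))$ is injective. By Poincar\'e duality, the restriction $H^*(G_\bj(\RR^k))\to H^*(G^\circ_\bj(\RR^k))$ is onto. Its source is spanned by the monomials of the statement.
\end{proof}

\begin{proposition}\label{prop:free}
There are finite families $\Omega_k$ of homogeneous classes in $H^*(\cF_k)$, $0\le k\le\ud$, such that for every subspace $W\subset\RR^{\ud}$ the map
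\begin{equation}\label{eq:free}
\bigoplus_k\bigoplus_{\omega\in\Omega_k}H^*(\Gr_k(W))\to H^*(F(W)),\qquad
(\alpha_\omega)\mapsto\sum_{k,\omega}\int_{\Gr_k(W)}\alpha_\omega\cdot\rho^*\omega,
\end{equation}
is bijective. Moreover, $\sum_{\omega\in\Omega_k}t^{\deg\omega}=\sN_k(\bh)$.
\end{proposition}

\begin{proof}
Consider first one factor $\St(W,\RR^h)$, filtered by the codimension in $W$ of the space of vectors fixed by $\phi$. The closed manifold
\[
K_j:=\{(E,\phi)\in\Gr_j(W)\times\St(W,\RR^h)\mid\phi|_E=\Id\}
\]
maps onto the set where the fixed space has dimension at least $j$, homeomorphically over the stratum where it has dimension exactly $j$. This stratum is a bundle over $\Gr_j(W)$. Its fiber consists of the isometries $W\cap E^\perp\to\RR^h\cap E^\perp$ with no nonzero fixed vector. Write such an isometry as $(P,Q)$, where $P$ takes values in $W\cap E^\perp$ and $Q$ in $W^\perp$. The conditions are that $P^\top P+Q^\top Q=\Id$ and that $\Id-P$ is invertible. The Cayley transform
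\[
P'=(\Id+P)(\Id-P)^{-1},\qquad Q'=Q(\Id-P)^{-1}
\]
identifies these pairs with the solutions of $P'+P'^\top=2Q'^\top Q'$, which form a Euclidean space. Lemma~\ref{lem:strata} therefore applies to the classes pulled back from the $\Gr_j(W)$. By K\"unneth's formula, pulling back to $\prod_iK_{j_i}$ and pushing forward gives an isomorphism
\begin{equation}\label{eq:first}
\bigoplus_\bj H^*(G_\bj(W))\to H^*(F(W)).
\end{equation}

Next, filter $G_\bj(W)$ by the dimension $k$ of $E_1+\dotsb+E_q$. Let $J_k$ be the closed manifold of tuples $(E,E_1,\dotsc,E_q)$ with $E\in\Gr_k(W)$ and $(E_i)\in G_\bj(E)$, and let $u$ forget $E$. The open part $J_k^\circ$ is a bundle over $\Gr_k(W)$ with fiber $G_\bj^\circ(E)$. By Lemma~\ref{lem:span}, the Leray--Hirsch theorem and Lemma~\ref{lem:strata}, the maps $\alpha\mapsto u_!(\alpha\mu)$ give an isomorphism
\begin{equation}\label{eq:second}
\bigoplus_k\bigoplus_{\mu\in\mathcal U_{\bj,k}}H^*(\Gr_k(W))\to H^*(G_\bj(W)).
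\end{equation}
Gysin maps commute with transverse base change. The composite of \eqref{eq:second} and \eqref{eq:first} is thus $\alpha\mapsto f_!(\alpha\mu)$, where $f$ is the projection to $F(W)$ of the manifold
\[
I(W):=\{(E,(E_i),\phi)\in J_k\times F(W)\mid\phi_i|_{E_i}=\Id\text{ for all }i\}.
\]

To remove the dependence on $W$, let $I$ be the closed manifold of tuples $(E,(E_i),\psi)$ with $(E,\psi)\in\cF_k$, $(E_i)\in G_\bj(E)$ and $\psi_i|_{E_i}=\Id$. Let $g\colon I\to\cF_k$ be the projection, and let $\Omega_k$ be the family of classes $\omega=g_!\mu$ for all $\bj$ and all $\mu\in\mathcal U_{\bj,k}$. The map $\rho$ is a submersion along the fibers of $\cF_k\to\Gr_k(\RR^{\ud})$, and $I\to\Gr_k(\RR^{\ud})$ is a submersion by equivariance under $O(\ud)$. Hence $\rho$ and $g$ are transverse, and their fiber product is $I(W)$. Base change and the projection formula give
\[
\int_{\Gr_k(W)}\alpha\cdot\rho^*g_!\mu=f_!(\alpha\mu).
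\]
This proves that \eqref{eq:free} is bijective.

If $\dim W=r$, the term indexed by $\omega$ contributes $t^{\deg\omega-k(r-k)}\binom rk_t=t^{\deg\omega}\binom rk_{1/t}$ to the Poincar\'e polynomial $\sS_r(\bh)$. Comparison with \eqref{eq:N} for $r=0,\dotsc,\ud$ gives the last assertion.
\end{proof}

In particular, $\sN_k(\bh)$ is a polynomial with nonnegative integer coefficients. Counting dimensions gives $\deg g_!\mu=\deg\mu+\sum_i\big(j_i(h_i-k)+\binom{j_i}2\big)$, so its exponents are nondecreasing functions of the widths.

\subsection{Separating the Architecture from the Loss}

The loss enters through the following graded spaces, in which only the core appears. Let $\Delta_k\subset\cC\times\Gr_k(\RR^{\ud})$ be the closed set where $E\cap\ker T\ne0$, and define
\[
\cH_k^i(c):=H^{i+k(\ud-k)}\big(\cC_c\times\Gr_k(\RR^{\ud}),\ \Delta_k|_{\cC_c}\big).
\]
For a polynomial $\sN=\sum_wa_wt^w$, the notation $\sN\cdot\cH$ stands for the direct sum over $w$ of $a_w$ copies of $\cH$ with degrees raised by $w$.

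\begin{theorem}\label{thm:split}
For every architecture and every continuous $\fF$, there are isomorphisms of graded vector spaces
\[
H^*(\{\fG<c\})\cong\bigoplus_{k=0}^{\ud}\sN_k(\bh)\cdot\cH_k(c),\qquad c\in\RR,
\]
that commute with restriction from one level to another. The spaces $\cH_k(c)$ and their restriction maps depend only on $\fF$ and $\ud$.
\end{theorem}

\begin{proof}
The proof uses base change for sheaves~\cite[Chap.~II--III]{KS}. All spaces involved are locally contractible, so sheaf cohomology agrees with singular cohomology.

Let $\cO_k$ be the complement of $\Delta_k$, with its projection $a\colon\cO_k\to\cC$, and let $\cG_k:=Ra_!\FF[k(\ud-k)]$. Since the Grassmannian is compact, the cohomology of $\cG_k$ over $\cC_c$ is $\cH_k(c)$. Let $\tilde a\colon\tilde\cO_k\to\cA$ be the pullback of $a$ by $\pi$. At a point of $\tilde\cO_k$, every $A_i$ is injective on $E$. Taking the isometric factors in the polar decompositions of the $A_i|_E$ defines a continuous map $\tilde\cO_k\to\cF_k$.

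A class $\omega\in\Omega_k$ of degree $w$ thus pulls back to $\tilde\cO_k$. Multiplication by it, followed by integration along the fibers of $\tilde a$, is a morphism
\[
\pi^*\cG_k[-w]=R\tilde a_!\FF[k(\ud-k)-w]\to R\tilde a_!\FF[k(\ud-k)]\to\FF.
\]
By adjunction, these morphisms combine into
\begin{equation}\label{eq:sheaf}
\bigoplus_k\bigoplus_{\omega\in\Omega_k}\cG_k[-\deg\omega]\to R\pi_*\FF.
\end{equation}

Consider the stalks at a point of $\cC$, with $W=\Range T$. As $\pi$ is proper, the stalk on the right is $H^*(F(W))$. The fiber of $a$ consists of the planes $E$ with $E\cap W^\perp=0$. Each is the graph of a linear map from a $k$-plane of $W$ to $W^\perp$, so this fiber is a vector bundle over $\Gr_k(W)$. The Thom isomorphism identifies the stalk of $\cG_k$ with $H^*(\Gr_k(W))$, up to a shift, and turns integration over the fiber into integration over $\Gr_k(W)$. On $\Gr_k(W)\times F(W)$, the map to $\cF_k$ is given by the isometric factors of the $\phi_iT^{1/2}|_E$. Deforming $T|_W$ to the identity shows that it is homotopic to $\rho$.

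The map on stalks is therefore \eqref{eq:free}, and \eqref{eq:sheaf} is an isomorphism. Taking cohomology over $\cC_c$ and applying Lemma~\ref{lem:balanced} proves the theorem.
\end{proof}

\begin{corollary}\label{cor:same}
Fix $\fF$ and $\ud$, and consider the networks with $q\ge1$. These are all networks if there is no bottleneck, and those with at least three layers otherwise. If one of their losses has a barcode, then all do, and the same intervals occur in all of them. The number of copies of an interval depends on the depth but not on the widths. Increasing a width can only raise their degrees.
\end{corollary}

\begin{proof}
Each $\cH_k$ occurs exactly $(2^q-1)^k\ge1$ times in Theorem~\ref{thm:split}, with shifts that are nondecreasing in the widths.
\end{proof}

Weight decay is covered as well. The flow in Lemma~\ref{lem:balanced} decreases $\sum_i\|V_i\|_F^2$, and this sum equals $p\Tr\big((Z^\top Z)^{1/p}\big)$ on $\{\fm=0\}$, where $Z=V_1\dotsb V_p$. Theorem~\ref{thm:split} thus holds for $\fG+\varepsilon\sum_i\|V_i\|_F^2$, $\varepsilon>0$, after the corresponding term is added to $\fF$.

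\section{Identifying Sublevel Sets through Ranks}
\label{sec:rank}

From now on, the loss is quadratic. Let $X$ and $Y$ be arbitrary input and target matrices, with $d_0$ and $d_p$ columns, and let $\widehat Y$ be the orthogonal projection of $Y$ onto the column space of $X$. Up to an additive constant, $\frac12\|Y-XZ\|_F^2$ equals
\[
\fF(Z):=\tfrac12\|\widehat Y-XZ\|_F^2.
\]
After an orthogonal change of output coordinates, $\Sigma:=\widehat Y^\top\widehat Y$ is diagonal, with entries $\lambda_1\ge\dotsb\ge\lambda_n>0$ followed by zeros. The integer $n$, assumed positive, is the rank of the least squares fit. The network can reach this fit exactly when all hidden widths are at least $n$. Set $\lambda_j=0$ for $j>n$, and $\ell(R):=\frac12\sum_{j\in R}\lambda_j$ for a set $R$ of indices.

\subsection{Sliding along the Thalweg}

For $M=V_2\dotsb V_p$, let $R(M)$ be the set of indices of the columns of $M$ that are linear combinations of the preceding columns. With $M_{[j]}$ denoting the first $j$ columns, define
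\begin{equation}\label{eq:step}
\fs(V_2,\dotsc,V_p):=\ell(R(M))=\frac12\sum_{j=1}^n(\lambda_j-\lambda_{j+1})\big(j-\rk M_{[j]}\big).
\end{equation}
This function takes finitely many values. Each set $\{\fs\ge c\}$ is algebraic, being a finite union of sets defined by upper bounds on ranks. Theorem~\ref{thm:rank} shows that $\fs$ carries the whole topology of the landscape.

\begin{theorem}\label{thm:rank}
For all data, all widths and all $c$, forgetting $V_1$ defines a homotopy equivalence from $\{\fG<c\}$ to $\{\fs<c\}$.
\end{theorem}

\begin{proof}
Let $Q$ be the orthogonal projector onto $\ker M$. As $V_1$ varies, $XV_1M$ ranges over the matrices whose columns lie in the column space of $X$ and whose rows lie in the row space of $M$. The closest one to $\widehat Y$ is $\widehat Y(\Id-Q)$, so
\[
\ft(V_2,\dotsc,V_p):=\min_{V_1}\fG=\tfrac12\Tr(\Sigma Q).
\]
The open set $\{\fG<c\}$ thus projects onto $\{\ft<c\}$, which is open, and the fibers are convex. Constant local sections exist, and a partition of unity glues them into a global section. The straight-line homotopy to this section shows that the projection is a homotopy equivalence.

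Let $L=\diag(1,2,\dotsc,d_p)$, and let $\varphi_\tau$ replace $V_p$ by $V_pe^{-\tau L}$. This flow rescales the columns of $M$, so it preserves $\fs$. It sends $\ker M$ to $e^{\tau L}\ker M$, whence $\dot Q=(\Id-Q)LQ+QL(\Id-Q)$. Using $Q_{ii}=\sum_jQ_{ij}^2$ gives
\[
\frac{d}{d\tau}\Tr(\Sigma Q)=\sum_{i,j}(\lambda_i-\lambda_j)(i-j)Q_{ij}^2\le0.
\]
The kernel of $M$ has a basis indexed by $j\in R(M)$, in which the vector of index $j$ has its last nonzero coordinate at position $j$. Hence $e^{\tau L}\ker M$ converges to the coordinate subspace indexed by $R(M)$, and $\ft\circ\varphi_\tau$ decreases to $\fs$.

It follows that $\{\fs<c\}$ is the increasing union of the open sets $\varphi_\tau^{-1}\{\ft<c\}$, $\tau\ge0$. By (T4), the inclusion $\{\ft<c\}\subset\{\fs<c\}$ is a homotopy equivalence.
\end{proof}

\subsection{Solving the Case of One Hidden Layer}

The finite bars are indexed by the nonempty sets $R\subset[n]$. For such a set, write
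\[
j=\max R,\qquad m=|R|,\qquad r=j-m,\qquad w(R)=\sum_{i\in R}(j+1-i),
\]
and define
\begin{equation}\label{eq:bars}
I_R:=\big(\ell(R)-\tfrac12\lambda_j,\ \ell(R)\big],\qquad
\sM_R(\bh):=t^{w(R)-1}\,\sS_r(\bh)\,\sN_m(\bh-r),
\end{equation}
where $\bh-r=(h_1-r,\dotsc,h_q-r)$. Multiplicities add up when several $I_R$ coincide. Lemma~\ref{lem:diag} finds these intervals for diagonal matrices. Proposition~\ref{prop:shallow} shows that the off-diagonal entries change only their degrees.

\begin{lemma}\label{lem:diag}
Degrees being ignored, the barcode of $x\mapsto\ell(\{i\mid x_i=0\})$ on $\RR^n$ consists of $(0,\infty)$ and of $2^r$ copies of each $I_R$.
\end{lemma}

\begin{proof}
The sublevel set at $c$ contains the union of the faces of $[-1,1]^n$ whose set $R$ of free coordinates satisfies $\ell(R)<c$. This inclusion is a homotopy equivalence by (T4): first move $x$ linearly to its nearest point in the cube, then take the nearest point to $\tau x$ as $\tau$ grows from $1$.

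The cellular chain complex of the cube is a tensor product of $n$ complexes. The $i$-th has a basis $u_i,v_i,e_i$ with $\partial e_i=v_i$, where $u_i$ and $v_i$ have level $0$ and $e_i$ has level $\lambda_i/2$. Levels add in products. Apart from $u_1\dotsb u_n$, the basis monomials come in pairs
\[
y\,e_j\,u_{j+1}\dotsb u_n,\qquad y\,v_j\,u_{j+1}\dotsb u_n,
\]
where $y$ is a monomial in the first $j-1$ factors. In $\partial(ye_j)=yv_j+(\partial y)e_j$, the last term has level at most that of $y$, because $\lambda_j\le\lambda_i$ for $i<j$. Replacing $yv_j$ by $\partial(ye_j)$ is thus a change of basis that respects the levels. Each pair then gives the bar $I_R$, where $R$ consists of $j$ and the positions of the letters $e$ in $y$. For a given $R$, there are $2^r$ choices of $y$.
\end{proof}

\begin{proposition}\label{prop:shallow}
For $p=2$ and a hidden width $h\ge n$, the barcode of $\fG$ consists of $(0,\infty)$ in degree $0$ and of the $I_R$ with multiplicities $\sM_R(h)$.
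\end{proposition}

\begin{proof}
By Theorem~\ref{thm:rank}, it suffices to treat $\fs$ on $\cM(h,n)$, as the other columns play no role. For $c>0$ and $0\le j\le n$, let
\[
U_j(c):=\{M\mid\ell(R(M)\cap[j])<c\}.
\]
These sets are open, by \eqref{eq:step} with $\lambda_{j+1},\dotsc,\lambda_n$ replaced by $0$. They decrease from the whole space $U_0(c)$ to $U_n(c)=\{\fs<c\}$. The difference $D_j(c):=U_{j-1}(c)\setminus U_j(c)$ is the union of the strata
\[
C_R:=\{M\mid R(M)\cap[j]=R\}\qquad\text{with }\max R=j\text{ and }c\in I_R.
\]
These strata can be removed one at a time, each being closed in what remains, since they are determined by the lower semicontinuous functions $\rk M_{[i]}$.

The stratum $C_R$ is a vector bundle over the manifold of independent $r$-tuples in $\RR^h$. If $R=\{i_1<\dotsb<i_m\}$, column $i_a$ is confined to a subspace of dimension $i_a-a$. The codimension of $C_R$ is thus
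\[
\sum_{a=1}^m(h-i_a+a)=w(R)+m(h-r)-\binom{m+1}2.
\]
Poincar\'e duality gives
\begin{equation}\label{eq:stratum}
\sum_it^i\dim H_c^{hn-i}(C_R)=t\,\sM_R(h),\qquad b(C_R)=2^r.
\end{equation}
The exact sequences of the pairs $(U_{j-1}(c),U_j(c))$, with (T1) and (T2), yield
\begin{equation}\label{eq:upper}
b(U_n(c))\le1+\sum_{j=1}^nb(D_j(c))\le1+\sum_{R\,:\,c\in I_R}2^r.
\end{equation}

Let $\gamma\in\Gamma=\{\pm1\}^n$ act by $M\mapsto\diag(\gamma,1,\dotsc,1)\,M\diag(\gamma)$. This action preserves $R(M)$, and its fixed points are the diagonal matrices. By Lemma~\ref{lem:diag}, the right-hand side of \eqref{eq:upper} is $b(U_n(c)^\Gamma)$. Smith's inequality therefore forces equality throughout \eqref{eq:upper}. Consequently, $b$ is additive over the strata of $D_j(c)$, and the sequences
\begin{equation}\label{eq:short}
0\to H_c^{hn-i-1}(D_j(c))\to H_i(U_j(c))\to H_i(U_{j-1}(c))\to0
\end{equation}
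are exact. This determines the Betti numbers.

It remains to compute the ranks between two levels $c\le c'$. The set $D_j(c)\cap D_j(c')=U_{j-1}(c)\setminus U_j(c')$ is a union of strata, closed in $D_j(c)$ and open in $D_j(c')$. The map between the left terms of \eqref{eq:short} factors as
\[
H_c^*(D_j(c))\to H_c^*(D_j(c)\cap D_j(c'))\to H_c^*(D_j(c')).
\]
By additivity and (T1), the first arrow is onto, the second is injective, and the middle term is the sum of the contributions \eqref{eq:stratum} with $\max R=j$ and $c,c'\in I_R$. For a morphism of short exact sequences, the rank in the middle is at least the sum of the ranks at both ends. By induction on $j$, the rank of $H_i(U_n(c))\to H_i(U_n(c'))$ is at least the announced one in every degree $i$.

Let $\varrho$ be the sum of these ranks. The exact sequence of the pair gives
\[
b\big(U_n(c')\setminus U_n(c)\big)=b(U_n(c))+b(U_n(c'))-2\varrho.
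\]
The same identity holds for the fixed sets, with the same first two terms on the right. Smith's inequality applied to the left-hand side shows that $\varrho$ is at most the total rank for the fixed sets. By Lemma~\ref{lem:diag}, this is the announced total, so equality holds in every degree.
\end{proof}

\section{Global Shape of the Quadratic Landscape}
\label{sec:shape}

\subsection{The Barcode at Every Depth}

With one very wide hidden layer, the summands $\cH_k$ of Theorem~\ref{thm:split} lie in disjoint ranges of degrees. They can thus be read off Proposition~\ref{prop:shallow} and reassembled for any other architecture.

\begin{theorem}\label{thm:barcode}
Assume that all hidden widths are at least $n$, and let $\bh=(d_1,\dotsc,d_{p-1})$. The barcode of the quadratic loss consists of $(0,\infty)$ in degree $0$ and of the intervals $I_R$ with the multiplicities $\sM_R(\bh)$ given by \eqref{eq:bars}. In particular:
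\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For $c>0$, the Poincar\'e polynomial of $\{\fG<c\}$ is $1+\sum_{R\,:\,c\in I_R}\sM_R(\bh)$.
\item Every finite bar has length $\lambda_j/2$ for some $j$, and the index $j$ accounts for $(2^{p-1}-1)(2^p-1)^{j-1}$ bars.
\item There are $((2^p-1)^n-1)/2$ finite bars, whatever the widths.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rank}, the barcode depends only on the hidden widths and on $\lambda_1,\dotsc,\lambda_n$. One may therefore take $d_0=d_p=n$, $X=\Id$ and $Y=\diag(\sqrt{\lambda_j})$. Then $\ud=n$, there is no bottleneck, and $\bh$ has the meaning of Section~\ref{sec:split}. By Theorem~\ref{thm:split} and Proposition~\ref{prop:shallow}, each $\cH_k$ has a barcode $\beta_k$, independent of the depth and widths, and the barcode of $\fG$ is $\sum_k\sN_k(\bh)\beta_k$.

The announced barcode has the same form. To see this, expand both sides of $\sS_{r+s}(\bh)=\sS_r(\bh)\sS_s(\bh-r)$ by \eqref{eq:N}, and use the Gaussian Vandermonde identity
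\[
\binom{r+s}k_{1/t}=\sum_{a+m=k}t^{-m(r-a)}\binom ra_{1/t}\binom sm_{1/t}.
\]
The matrix of the coefficients $\binom sm_{1/t}$ is unitriangular, so
\[
\sS_r(\bh)\,\sN_m(\bh-r)=\sum_{a=0}^rt^{-m(r-a)}\binom ra_{1/t}\sN_{m+a}(\bh).
\]
The announced barcode is thus $\sum_k\sN_k(\bh)\beta_k'$, for finite families $\beta_k'$ of graded intervals that are independent of the depth and widths.

By Proposition~\ref{prop:shallow}, the two sums agree when $\bh=(h)$, for every $h\ge n$. In that case $\sN_k=t^{kh-\binom{k+1}2}$, and for large $h$ the terms with different $k$ occupy disjoint ranges of degrees. Hence $\beta_k=\beta_k'$ for all $k$, which proves the main assertion and (i).

At $t=1$, $\sM_R$ equals $2^{(p-1)r}(2^{p-1}-1)^m$. Summing over the sets $R$ with $\max R=j$ gives (ii), and summing over $j$ gives (iii).
\end{proof}

Finite bars of degree $0$ occur only for $R=\{n\}$. Indeed, $w(R)\ge3$ when $|R|\ge2$, and $\sM_{\{j\}}=\sS_j-\sS_{j-1}$. If $a$ hidden layers have width exactly $n$, the low sublevel sets thus have $2^a$ components, in agreement with~\cite{Trager}. They all merge at the same height $\lambda_n/2$. Table~\ref{table} lists the multiplicities for a fit of rank two.

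\begin{table}[ht]
\centering\small
\begin{tabular}{cccc}
\toprule
$\bh$ & $(0,\frac{\lambda_1}2]$ & $(0,\frac{\lambda_2}2]$ & $(\frac{\lambda_1}2,\frac{\lambda_1+\lambda_2}2]$\\
\midrule
$(2)$ & $t$ & $1+t$ & $t^3$\\
$(3)$ & $t^2$ & $t+t^3$ & $t^5$\\
$(2,2)$ & $2t+t^2$ & $3(1+t)^2$ & $t^2+5t^3+3t^4$\\
$(3,3)$ & $2t^2+t^4$ & $(2t+t^2)(1+t^2)^2$ & $t^4+3t^5+2t^6+2t^7+t^8$\\
\bottomrule
\end{tabular}
\medskip
\caption{\label{table}The finite bars for $n=2$. The coefficient of $t^i$ counts the bars of degree $i$.}
\end{table}

\subsection{The Order of Connectivity}

The lowest dimension in which a sublevel set has a hole can be found for all widths. Let $C(a_1,\dotsc,a_p)$ be the codimension of the set of tuples with zero product in $\cM(a_1,a_2)\times\dotsb\times\cM(a_{p-1},a_p)$. It is computed explicitly in~\cite{LR}, where it is also shown to be twice the learning coefficient found by Aoyagi~\cite{Aoyagi}. Corollary~\ref{cor:conn} shows that this number plays the role of a Morse index at the degenerate saddle points.

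\begin{corollary}\label{cor:conn}
Let the widths be arbitrary and let $\min\fG<c\le\fG(0)$. Let $\kappa$ be the minimum of
\[
\sum_{i\in S}i-\binom{r+1}2+C(d_1-r,\dotsc,d_{p-1}-r,n-r),\qquad r=|S|,
\]
over the sets $S\subset[n]$ with $r\le\min(d_1,\dotsc,d_{p-1})$ and $\ell([n]\setminus S)\ge c$. Then $\{\fG<c\}$ is $(\kappa-2)$-connected, and its reduced homology in degree $\kappa-1$ is nonzero.
\end{corollary}

\begin{proof}
Keep only the first $n$ columns of $V_p$. The algebraic set $D=\{\fs\ge c\}$ is the union, over the sets $S$ of the statement, of the loci where $R(M)=[n]\setminus S$.

On the open set where a given $r\times r$ minor of $M$ is invertible, each layer is the direct sum of the image of the $r$ chosen columns and the kernel of the $r$ chosen rows. The weights respect these splittings, and their blocks between the kernels are unconstrained. The rank of $M$ is $r$ exactly when the product of these blocks vanishes. The locus of rank $r$ therefore has codimension $C(d_1-r,\dotsc,d_{p-1}-r,n-r)$, as in~\cite{LR}. The map sending a tuple to $\ker M$ makes this locus a $GL_n$-equivariant bundle over a Grassmannian. Prescribing $S$ selects a Schubert cell of codimension $\sum_{i\in S}i-\binom{r+1}2$. Hence $D$ has codimension $\kappa$.

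By transversality, the complement of $D$ is $(\kappa-2)$-connected. A nonempty real algebraic set has a fundamental class modulo $2$~\cite[Chap.~11]{BCR}, so $H_c^{\dim D}(D)\neq0$. By (T2), the complement has nonzero reduced homology in degree $\kappa-1$. Theorem~\ref{thm:rank} transfers both statements to $\{\fG<c\}$.
\end{proof}

\subsection{Regularized and Mildly Nonlinear Networks}

Since the bars have positive length, they survive perturbations that destroy the algebraic structure of the network. They then force critical points with prescribed indices.

\begin{corollary}\label{cor:morse}
Under the assumption of Theorem~\ref{thm:barcode}, there are $\delta>0$ and a compact set $K$ of weights with the following property. Let $\widetilde\fG$ be a smooth function of the weights that tends to $+\infty$ at infinity and has nondegenerate critical points. Assume that
\[
\widetilde\fG\le\fG+\delta\ \text{ on }K,\qquad
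\fG\le\widetilde\fG+\delta\ \text{ on }\{\widetilde\fG\le\fG(0)+1\}.
\]
Then the number of critical points of $\widetilde\fG$ of index $i$ is at least the coefficient of $t^i$ in $1+(1+t)\sum_R\sM_R(\bh)$. In total, there are at least $(2^p-1)^n$ of them.
\end{corollary}

\begin{proof}
The finite endpoints of the bars lie in $[0,\fG(0)]$. Choose levels $c_0<\dotsb<c_N=\fG(0)+1$, with $c_0<0$, that avoid these endpoints and enclose exactly one endpoint value between any two consecutive levels. Take $\delta$ smaller than the distance from the levels to the endpoints. By Theorem~\ref{thm:barcode}, the map
\[
H_*(\{\fG<c_a-\delta\},\{\fG<c_{a-1}-\delta\})\to H_*(\{\fG<c_a+\delta\},\{\fG<c_{a-1}+\delta\})
\]
is bijective. In degree $i$, these groups have one generator for each bar of degree $i$ that begins in $(c_{a-1},c_a)$, and one for each bar of degree $i-1$ that ends there.

Let $K$ contain the supports of relative cycles representing a basis on the left, for every $a$. By the two inequalities, these are relative cycles of the pair $(\{\widetilde\fG<c_a\},\{\widetilde\fG<c_{a-1}\})$, and this pair is contained in the pair on the right. Their classes are therefore independent in its homology. The Morse inequalities, summed over $a$, give the bound for each index, and Theorem~\ref{thm:barcode}(iii) gives the total.
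\end{proof}

The hypotheses hold after three successive perturbations of the loss. First add a small weight decay. Then insert between the layers a smooth activation that is close enough to the identity on a large enough interval. Finally add a small generic linear term, which makes the critical points nondegenerate by Sard's theorem.

\end{document}
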